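# A Short Convergence Proof for the Smoothed Projection Formula in Constrained Parabolic Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a box-constrained linear-quadratic control problem for the heat equation with Neumann boundary conditions, reaction coefficient $c_0>0$, and control cost $\kappa>0$. Neitzel, Prüfert, and Slawig smoothed the projection in its optimality system. Their main result states that, for large $c_0$ and small smoothing parameter $\varepsilon$, the resulting space-time equation has a unique solution, which converges in $H^{2,1}$ to the unregularized one as $\varepsilon\to0$. We derive this result from two scalar inequalities. A bound on the slope of the smoothed projection gives existence and uniqueness by contraction, for every $\varepsilon>0$, provided that $\kappa c_0^2>3/4$. A uniform bound on its distance from the exact projection then gives convergence, with an error of order $\varepsilon$. The proof needs neither compactness nor the monotone operator theorem.

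## 1 Introduction

Pointwise bounds on the control make the optimality system of a parabolic control problem non-smooth, because the optimal control is obtained from the adjoint state by a projection. If this projection is replaced by a differentiable function, the system becomes accessible to standard nonlinear solvers. One then has to show that the new system is uniquely solvable and that its solution approximates the original one.

Neitzel, Prüfert, and Slawig [8] studied these questions for a smoothing built from a piecewise polynomial sign function. They wrote the optimality system as one equation for the adjoint state, of fourth order in space and second order in time; cf. also [4] for such formulations. Their main result, [8, Theorems 5.11 and 5.12], asserts unique solvability for a sufficiently large reaction coefficient $c_0$ and sufficiently small $\varepsilon$, and strong convergence in $H^{2,1}$ as $\varepsilon\to0$. Convergence of the controls is [8, Corollary 5.13].

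The proof in [8] is the only one known to us. It verifies monotonicity, coercivity, and hemicontinuity for both the exact and the regularized operator, and applies the monotone operator theorem to each. It proves $L^q$-convergence of the smoothed sign, maximum, minimum, and projection in turn. Finally, it bounds the regularized solutions, extracts a subsequence by compactness, and identifies the limit.

In this paper we replace these steps by the inequalities
$$
|\pi^{(\varepsilon)}-\pi|\le\varepsilon,\qquad -\tfrac34\le(\pi^{(\varepsilon)})'\le\tfrac94
$$
for the scalar projection $\pi$ and its smoothing $\pi^{(\varepsilon)}$. Both follow from the fact that the smoothed absolute value is a rescaling of one fixed function. By the second inequality, the regularized equation is the fixed point equation of a contraction when $\kappa c_0^2>3/4$, where $\kappa$ is the control cost. By the first, testing with the error gives an $O(\varepsilon)$ bound in $H^{2,1}$. We thus obtain the result of [8] together with a rate. We do not need $\varepsilon$ to be small, nor the positive distance between the control bounds required in [8, Lemma 5.7].

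The tools are classical. Uniform approximation bounds are standard in smoothing methods for complementarity problems, see [1], [2]. Such a bound also appears in [3, Lemma 5] for a square root smoothing in semilinear elliptic control, where convergence of solutions is then proved by compactness. Solving strongly monotone Lipschitz equations by contraction goes back to Zarantonello [10], and the shifted iteration used below is known as the L-scheme, cf. [7]. From [8] we keep three ideas: the term-by-term proof of ellipticity, the use of $c_0^2$ to absorb negative slopes, and the use of the monotonicity of the exact projection when the two equations are subtracted. No result of [8] is assumed.

Section 2 fixes the setting, and Section 3 treats the linear part of the space-time equation. Section 4 contains the two scalar inequalities, the main result, and a discussion of its assumptions.

## 2 Problem formulation

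### 2.1 Function spaces

Let $\Omega\subset\mathbb R^N$ be a bounded domain with $C^{2,1}$-boundary $\Gamma$, and put $Q:=\Omega\times(0,T)$ and $\Sigma:=\Gamma\times(0,T)$. We fix numbers $c_0,\kappa>0$ and functions $f,u_a,u_b\in L^2(Q)$ with $u_a\le u_b$ almost everywhere. The inner product and norm of $L^2(Q)$ and $L^2(Q)^N$ are written $(\cdot,\cdot)$ and $\|\cdot\|$, and $|Q|$ is the measure of $Q$.

**Definition 2.1.** Let $H^{2,1}(Q):=L^2(0,T;H^2(\Omega))\cap H^1(0,T;L^2(\Omega))$ and
$$
V:=\{v\in H^{2,1}(Q):\ \vec n\cdot\nabla v=0\text{ on }\Sigma,\ v(T)=0\},\qquad
\|v\|_V^2:=\|v_t\|^2+\int_0^T\|v(t)\|_{H^2(\Omega)}^2\,dt.
$$
We define the bounded operator $D\colon V\to L^2(Q)$ by $Dv:=-v_t-\Delta v+c_0v$.

The Hilbert space $V$ is called $\bar H^{2,1}(Q)$ in [8]. We will use the standard estimate for the Neumann Laplacian [5, Section 2.3.3]: every $\varphi\in H^2(\Omega)$ with $\vec n\cdot\nabla\varphi=0$ on $\Gamma$ satisfies
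$$
\|\varphi\|_{H^2(\Omega)}\le C_\Omega\big(\|\Delta\varphi\|_{L^2(\Omega)}+\|\varphi\|_{H^1(\Omega)}\big). \tag{2.1}
$$

For real numbers we set $\pi_{[a,b]}\{z\}:=\min(b,\max(a,z))$. The difference quotients of this function with respect to $z$ lie in $[0,1]$. Its pointwise application to functions on $Q$ is denoted by $\mathbb P_{[a,b]}\{z\}$.

### 2.2 Optimality system

The control problem, in the homogeneous form used in [8], is to minimize $\frac12\|y\|^2+\frac\kappa2\|u\|^2$ subject to $u_a\le u\le u_b$. The state $y\in L^2(0,T;H^1(\Omega))$ is determined by
$$
-(y,w_t)+(\nabla y,\nabla w)+c_0(y,w)=(u+f,w)\quad\text{for all }w\in H^1(Q)\text{ with }w(T)=0. \tag{2.2}
$$
By the classical theory [9, Chapter 3] and parabolic $L^2$-regularity [6, Chapter IV, §9], there is a unique optimal control $u^*$. Its state $y^*$ and adjoint state $p^*$ satisfy
$$
p^*\in V,\qquad Dp^*=y^*,\qquad u^*=\mathbb P_{[u_a,u_b]}\{-p^*/\kappa\}. \tag{2.3}
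$$
These facts serve only to interpret the limit. They do not enter the proofs of Theorems 4.3 and 4.4.

## 3 Relation to a biharmonic equation

For $w\in V$, Green's formula turns the left-hand side of (2.2) into $(y,Dw)$. Since $-u^*=\mathbb P_{[-u_b,-u_a]}\{p^*/\kappa\}$, we obtain from (2.3)
$$
(Dp^*,Dw)+\big(\mathbb P_{[-u_b,-u_a]}\{p^*/\kappa\},w\big)=(f,w)\quad\text{for all }w\in V. \tag{3.1}
$$
Expanding the product and integrating the terms linear in $c_0$ by parts, we find for $v,w\in V$
$$
\begin{aligned}
(Dv,Dw)={}&(v_t,w_t)+(\Delta v,w_t)+(v_t,\Delta w)+(\Delta v,\Delta w)\\
&+2c_0(\nabla v,\nabla w)+c_0^2(v,w)+c_0(v(0),w(0))_{L^2(\Omega)}.
\end{aligned} \tag{3.2}
$$
In [8, (3.1)], the term $(\Delta v,w_t)$ is printed with a minus sign, owing to a slip in the first display of the proof of Theorem 3.3 there. We treat both signs at once.

**Definition 3.1.** For fixed $\theta\in\{0,1\}$, let
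$$
\mathbf a_0[v,w]:=(Dv,Dw)-2\theta(\Delta v,w_t),\qquad v,w\in V.
$$

This bilinear form is evidently bounded on $V$. The choice $\theta=0$ belongs to the control problem, and $\theta=1$ gives the form printed in [8].

**Lemma 3.2.** *There is a constant $\alpha=\alpha(\Omega,c_0)>0$ such that, for all $v\in V$,*
$$
\mathbf a_0[v,v]\ge c_0^2\|v\|^2\qquad\text{and}\qquad\mathbf a_0[v,v]\ge\alpha\|v\|_V^2.
$$

*Proof.* The mixed terms in $\mathbf a_0[v,v]$ add up to $2(1-\theta)(v_t,\Delta v)$. To see that this is nonnegative, extend $v$ by zero for $t>T$ and put $v^\tau(t):=v(t+\tau)$ for $\tau>0$. Then $\|\nabla v^\tau\|\le\|\nabla v\|$, so
$$
(v^\tau-v,\Delta v)=\|\nabla v\|^2-(\nabla v^\tau,\nabla v)\ge0.
$$
As $v(T)=0$, the quotients $(v^\tau-v)/\tau$ tend to $v_t$ in $L^2(Q)$ for $\tau\to0$. Hence $(v_t,\Delta v)\ge0$, and (3.2) gives
$$
\mathbf a_0[v,v]\ge\|v_t\|^2+\|\Delta v\|^2+2c_0\|\nabla v\|^2+c_0^2\|v\|^2.
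$$
This contains the first inequality. The second follows by applying (2.1) to $v(t)$ for almost every $t$. □

## 4 Regularization by smoothed min/max-functions

### 4.1 The smoothed projection

The smoothed sign function $\operatorname{smsign}(z;\varepsilon)$ of [8, (5.1), (5.4)] equals $\operatorname{sign}z$ for $|z|>\varepsilon$ and $P(z/\varepsilon)$ for $|z|\le\varepsilon$, where
$$
P(s):=\tfrac{35}8s-\tfrac{35}4s^3+\tfrac{63}8s^5-\tfrac52s^7.
$$
It enters the projection only through the smoothed absolute value
$$
|z|_\varepsilon:=z\operatorname{smsign}(z;\varepsilon)=\varepsilon h(z/\varepsilon),\qquad
h(s):=\begin{cases}sP(s),&|s|\le1,\\ |s|,&|s|>1.\end{cases}
$$
The function $h$ is even and independent of $\varepsilon$. It is continuously differentiable because $P(1)=1$ and $P'(1)=0$.

**Definition 4.1** ([8, Definitions 5.4 and 5.5])**.** For $\varepsilon>0$ and $a,b,z\in\mathbb R$, let
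$$
\operatorname{smax}(a,z;\varepsilon):=\tfrac12\big(a+z+|a-z|_\varepsilon\big),\qquad
\operatorname{smin}(b,z;\varepsilon):=\tfrac12\big(b+z-|b-z|_\varepsilon\big),
$$
$$
\pi^{(\varepsilon)}_{[a,b]}\{z\}:=\operatorname{smin}\big(b,\operatorname{smax}(a,z;\varepsilon);\varepsilon\big).
$$
The pointwise version is denoted by $\mathbb P^{(\varepsilon)}_{[a,b]}$. We also write $\pi^{(0)}:=\pi$ and $\mathbb P^{(0)}:=\mathbb P$.

**Lemma 4.2.** *For all $\varepsilon>0$ and $a,b,z\in\mathbb R$,*
$$
\text{(i)}\quad\big|\pi^{(\varepsilon)}_{[a,b]}\{z\}-\pi_{[a,b]}\{z\}\big|\le\varepsilon,
\qquad\qquad
\text{(ii)}\quad-\frac34\le\frac{d}{dz}\pi^{(\varepsilon)}_{[a,b]}\{z\}\le\frac94.
$$

*Proof.* On $[0,1]$ we have
$$
h'(s)=\tfrac s4(35-140s^2+189s^4-80s^6),\qquad h''(s)=\tfrac{35}4(1-s^2)(1-11s^2+16s^4).
$$
The extreme values of $h'$ on $[0,1]$ are therefore among its values at $s^2=0,\ 1,\ (11\pm\sqrt{57})/32$. These are $0$, $1$, $0.337\ldots$, and $1.806\ldots$, so
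$$
0\le h'(s)\le2\quad\text{for all }s\ge0. \tag{4.1}
$$

(i) By (4.1), $0\le|z|_\varepsilon\le2|z|$. Since $|z|_\varepsilon=|z|$ for $|z|\ge\varepsilon$, it follows that $\big||z|_\varepsilon-|z|\big|\le\varepsilon$ for all $z$. Thus smax and smin differ from max and min by at most $\varepsilon/2$. With $m:=\operatorname{smax}(a,z;\varepsilon)$, the left-hand side of (i) is at most
$$
|\operatorname{smin}(b,m;\varepsilon)-\min(b,m)|+|\min(b,m)-\min(b,\max(a,z))|\le\tfrac\varepsilon2+\tfrac\varepsilon2.
$$

(ii) By (4.1) and symmetry, $|h'|\le2$. The $z$-derivatives of smax and smin therefore lie in $[-\frac12,\frac32]$. A product of two such numbers lies in $[-\frac34,\frac94]$, and the chain rule gives (ii). □

### 4.2 The regularized equation

For $\varepsilon\ge0$ we put
$$
B_\varepsilon v:=\mathbb P^{(\varepsilon)}_{[-u_b,-u_a]}\{v/\kappa\}.
$$
This operator maps $L^2(Q)$ into itself, because $\pi^{(\varepsilon)}$ is continuous in $(a,b,z)$ and $|B_\varepsilon v|\le|u_a|+|u_b|+\varepsilon$. Given $F\in V^*$, we look for $p^\varepsilon\in V$ with
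$$
\mathbf a_0[p^\varepsilon,w]+(B_\varepsilon p^\varepsilon,w)=F(w)\quad\text{for all }w\in V. \tag{4.2}
$$
For $\varepsilon>0$ this is the regularized equation [8, (5.12)], and for $\varepsilon=0$ it is the unregularized equation [8, (4.2)]. The next two theorems form the main result. They hold for both values of $\theta$.

**Theorem 4.3.** *Let either $\varepsilon=0$, or $\varepsilon>0$ and $\kappa c_0^2>3/4$. Then (4.2) has exactly one solution $p^\varepsilon\in V$ for every $F\in V^*$.*

*Proof.* Put $\mu:=0$ if $\varepsilon=0$ and $\mu:=3/(4\kappa)$ otherwise, so that $\mu<c_0^2$. Let $\lambda:=9/(4\kappa)$. By Lemma 3.2 and the Lax–Milgram theorem, each $v\in L^2(Q)$ determines a unique $Sv\in V$ with
$$
\mathbf a_0[Sv,w]+\lambda(Sv,w)=F(w)+(\lambda v-B_\varepsilon v,w)\quad\text{for all }w\in V.
$$
The solutions of (4.2) are precisely the fixed points of $S\colon L^2(Q)\to L^2(Q)$.

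The difference quotients of $z\mapsto\lambda z-\pi^{(\varepsilon)}_{[a,b]}\{z/\kappa\}$ lie in $[0,\lambda+\mu]$. This is clear for $\varepsilon=0$ and follows from Lemma 4.2(ii) for $\varepsilon>0$. Subtracting the equations for $v_1$ and $v_2$ and testing with $d:=Sv_1-Sv_2$, we get
$$
(\lambda+c_0^2)\|d\|^2\le\mathbf a_0[d,d]+\lambda\|d\|^2\le(\lambda+\mu)\|v_1-v_2\|\,\|d\|.
$$
Since $\mu<c_0^2$, the map $S$ is a contraction, and Banach's fixed point theorem applies. □

**Theorem 4.4.** *Let $F\in V^*$, let $p:=p^0$, and let $p^\varepsilon$ be any solution of (4.2) with $\varepsilon>0$. Then*
$$
\|p^\varepsilon-p\|_V\le\frac{|Q|^{1/2}}{\alpha}\,\varepsilon.
$$
*In particular, if $\kappa c_0^2>3/4$ and $0<\varepsilon_n\to0$, the unique solutions $p^{\varepsilon_n}$ converge to $p$ strongly in $V$.*

*Proof.* We subtract the two equations and test with $e:=p^\varepsilon-p$. By Lemma 3.2,
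$$
\alpha\|e\|_V^2\le\mathbf a_0[e,e]=-(B_0p^\varepsilon-B_0p,e)+(B_0p^\varepsilon-B_\varepsilon p^\varepsilon,e).
$$
The first term on the right is nonpositive, because the exact projection is nondecreasing. By Lemma 4.2(i), the second is at most $\varepsilon|Q|^{1/2}\|e\|\le\varepsilon|Q|^{1/2}\|e\|_V$. □

Convergence of the controls follows at once.

**Corollary 4.5.** *Let $\kappa c_0^2>3/4$ and $F=(f,\cdot)$, and put $u^\varepsilon:=\mathbb P^{(\varepsilon)}_{[u_a,u_b]}\{-p^\varepsilon/\kappa\}$ for $\varepsilon\ge0$. Then*
$$
\|u^\varepsilon-u^0\|\le\Big(1+\frac1{\kappa\alpha}\Big)|Q|^{1/2}\varepsilon.
$$
*For the form belonging to the control problem, i.e. for $\theta=0$, we have $p^0=p^*$ and $u^0=u^*$.*

*Proof.* Lemma 4.2(i) and the Lipschitz continuity of $\pi$ give $|u^\varepsilon-u^0|\le\varepsilon+|p^\varepsilon-p^0|/\kappa$ almost everywhere, so Theorem 4.4 yields the estimate. If $\theta=0$, then $p^*$ solves (4.2) with $\varepsilon=0$ by (3.1). Uniqueness gives $p^0=p^*$, and (2.3) gives $u^0=u^*$. □

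### 4.3 Remarks on the assumptions

The proof is now complete. We close by comparing the condition $\kappa c_0^2>3/4$ with the unquantified assumption of [8] that $c_0$ be sufficiently large.

**Remark 4.6.** The existence proof in [8] rests on Lemma 5.7(iii) there. With the factor $1/\kappa$ of the equation included, it requires $z\mapsto\frac12c_0^2z+\pi^{(\varepsilon)}_{[a,b]}\{z/\kappa\}$ to be increasing. For $a<b$ and small $\varepsilon$, the slope of $\pi^{(\varepsilon)}_{[a,b]}$ at $a-\varepsilon/3$ is $\frac12(1-h'(\frac13))<-\frac25$. That requirement therefore forces $\kappa c_0^2>4/5$, and Theorem 4.3 covers every case in which it is met.

**Remark 4.7.** The threshold for $c_0$ has to depend on $\kappa$. To see this, fix any $c_0>0$ and take $u_a=-1$, $u_b=0$, $F=0$, and $0<\varepsilon\le\frac12$. Then $0$ solves (4.2). On the subspace of functions in $V$ that depend only on $t$, consider
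$$
E(v):=\tfrac12\|Dv\|^2+\kappa\iint_Q\Phi(v/\kappa)\,dxdt,\qquad\Phi(z):=\int_0^z\pi^{(\varepsilon)}_{[0,1]}\{r\}\,dr.
$$
Since $\Phi$ is Lipschitz and $V$ embeds compactly into $L^2(Q)$, this functional has a minimizer. The minimizer solves (4.2) for both values of $\theta$, because for such $v$ neither $\mathbf a_0[v,w]$ nor $(B_\varepsilon v,w)$ changes when $w$ is replaced by its spatial mean.

For $s\le0$ we have $\Phi(\varepsilon s)=\varepsilon^2\Psi(s)$, where $\Psi(s):=\frac12\int_0^s(r+h(r))\,dr$ and $\Psi(-1)=-\frac1{36}$. Choose $\varphi=\varphi(t)\in V$ with values in $[-1,0]$, equal to $-1$ outside so short a time interval that $\iint_Q\Psi(\varphi)\,dxdt<0$. Then
$$
E(\kappa\varepsilon\varphi)=\kappa\varepsilon^2\Big(\frac\kappa2\|D\varphi\|^2+\iint_Q\Psi(\varphi)\,dxdt\Big)<0=E(0)
$$
for all sufficiently small $\kappa$, independently of $\varepsilon$. For these $\kappa$, the minimizer is a second solution.
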